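# An Exactly Solvable Markov Mosaic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the isotropic two-colour polygonal Markov field with line intensity $\lambda$ and energy $\beta\times(\text{edge length})$, in the formulation of Clifford (1990), where edges may cross. The field exists on the whole plane exactly when $\beta>4\lambda/\pi$, and its spontaneous magnetisation vanishes at this point with exponent $1/16$. At the critical point, on a bounded convex domain with black or free boundary, it has a conformally covariant scaling limit. For $\beta=0$ we settle the finiteness conjecture of Arak and Surgailis in the same formulation. It holds for two colours exactly below a spectral threshold, and it always fails for three or more colours.

## 1. Introduction

The polygonal fields of Arak (1982) and Arak and Surgailis (1989) are random colourings of the plane which are both Markov and isotropic, a combination that no lattice model can offer. Clifford (1990) proposed them as prior distributions for images. For special parameter values they can be generated by a particle system, and much can then be calculated. Away from these values far less is known.

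Two questions stand out. The first is whether the fields can be normalised. Arak and Surgailis conjectured that the underlying measure on colourings might be finite, and Clifford proved this for two colours on small domains. Finiteness has since been shown in two settings where edges are forbidden to cross: by Schreiber (2005) for two colours, and by Kahn (2015) for tessellations with T-shaped vertices. The colourings counted by Clifford do have crossings.

The second question is whether a polygonal field can play the part which the Ising model plays on the lattice, that of an example whose critical behaviour is known. For the field without crossings, Nicholls (2001) proved spontaneous magnetisation at low temperature and estimated the critical point by simulation, and Schreiber (2005, 2006) developed the low temperature theory. We know of no isotropic polygonal field for which a critical point, a critical exponent or a critical scaling limit has been determined rigorously.

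We answer both questions for Clifford's two-colour field. In Section 2 we show that its edges form a Poisson process of self-crossing polygons and paths, and this decides the conjecture. Section 3 contains the main estimate, on the winding of a polygon with many sides. In Section 4 we locate the critical point, find the magnetisation and identify the stationary phases. The scaling limits are obtained in Section 5. The critical point is of Gaussian type, with no disordered phase beyond it, and we make no claim about the transition of the field without crossings.

Several earlier ideas are used. Schreiber (2005, 2006) described the field without crossings as a Poisson process of simple contours conditioned to be disjoint, and studied contours by means of the random flight of Section 2.2. The link between Poisson families of loops and Markov fields goes back to Symanzik (1969); see Le Jan (2011) and Camia and Lis (2017). The limiting correlations are those of the winding field of Camia, Gandolfi and Kleban (2016). Aru and Lupu (2026) treat that field with non-zero boundary values and calculate its two-point function. Van de Brug, Camia and Lis (2018) obtained it as the limit of random walk loops on the square lattice, and we follow them in separating small loops from large ones. For small loops they rely on a lattice estimate of Beneš, Lawler and Viklund (2016). Lemma 5 below is the polygonal counterpart of that estimate.

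## 2. Polygonal Fields with Two Colours

### 2.1. Notation

We give lines their usual coordinates $(y,\phi)\in\mathbb R\times[0,\pi)$ and the measure $\Lambda=(\lambda/\pi)\,dy\,d\phi$. Let $T$ be bounded, open and convex, with area $|T|$ and mean diameter $d_T$. The lines meeting $T$ have measure $\lambda d_T$, and those meeting a unit segment have measure $2\lambda/\pi$. Throughout,
$$b=4\lambda/\pi .$$

A colouring $\chi$ of $T$ is *polygonal* if its discontinuity set is a finite union of intervals of positive length on distinct lines. These intervals are its *edges*, and their total length is $L(\chi)$. Colours on the edges themselves are ignored. Let $\Omega_T$ be the set of polygonal colourings, and $\Omega_T^\ell$ the subset whose set of lines is $\ell$. The polygonal colouring measure is
$$\gamma_T(\mathcal A)=E\,|\mathcal A\cap\Omega_T^\ell|,$$
where $\ell$ is a Poisson process with intensity $\Lambda$ on the lines meeting $T$.

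Unless otherwise stated there are two colours, $+1$ (black) and $-1$. For $\beta\ge0$ put $Z_T=\int e^{-\beta L}d\gamma_T$. If $Z_T<\infty$, the field with *free boundary* is $P_T=Z_T^{-1}e^{-\beta L}\gamma_T$. Conditioning it to be black near $\partial T$ gives the field $P_T^+$ with *black boundary*.

A cyclic sequence of $n\ge3$ lines determines a *polygon*, possibly self-crossing, whose vertices are the intersections of consecutive lines. Let $\nu_n$ be the measure on polygons induced by $(2n)^{-1}e^{-\beta L}\Lambda^n$. Put $\nu=\sum\nu_n$, and let $\nu_T$ be its restriction to polygons in $T$.

A sequence of $n\ge2$ lines, with consecutive lines meeting in $T$, determines four *open chains*, since the first and last edges can each be continued to $\partial T$ in two directions. We give each of them the measure $\frac12e^{-\beta L}\Lambda^n$. Single chords are also open chains, with measure $e^{-\beta L}\Lambda$. The sum of these measures is $\kappa_T$. A *chain* is a polygon or an open chain.

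**Theorem 1.** *With $|\cdot|$ denoting total mass,*
$$Z_T=2\exp\big(-\lambda d_T+|\nu_T|+|\kappa_T|\big).\tag{2.1}$$
*If this is finite, the edges under $P_T$ are those of a Poisson process of chains with intensity $\nu_T+\kappa_T$, and the two colourings with these edges are equally likely. Under $P_T^+$ the intensity is $\nu_T$.*

Let $\mathsf K$ be the integral operator, on $L^2$ of the lines meeting $T$ with measure $\Lambda/\lambda$, whose kernel is $1$ when two lines meet in $T$ and $0$ otherwise. Denote its eigenvalues by $\rho_i$ and its norm by $\rho_T$.

**Theorem 2.** *For two colours, $\gamma_T$ is finite if and only if $\lambda\rho_T<1$, and then*
$$\gamma_T(\Omega_T)=2\exp\big(2\lambda^2\langle1,\mathsf K(1-\lambda\mathsf K)^{-1}1\rangle\big)\prod_i\Big[(1-\lambda\rho_i)e^{\lambda\rho_i+\lambda^2\rho_i^2/2}\Big]^{-1/2}.$$
*Here $2|T|/(\pi d_T)\le\rho_T\le2\operatorname{diam}(T)/\pi$. For three or more colours, $\gamma_T$ is infinite for every $\lambda>0$.*

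For a disc, the threshold value of $\lambda d_T$ therefore lies between $\pi/2$ and $2$.

### 2.2. Chains and Flights

**Lemma 1.** *For lines $\ell$ in general position, the colourings in $\Omega_T^\ell$ correspond two-to-one with the families of chains in $T$ which use each line of $\ell$ exactly once.*

**Proof:** Colours alternate around a point of $T$, so an even number of half-edges meet there. No three lines are concurrent. Hence an endpoint of an edge, if it lies in $T$, is an endpoint of exactly one other edge. Following these connections divides the edges uniquely into chains.

Conversely, a union of chains has an even number of half-edges at every point of $T$, however the chains cross. Since $T$ is simply connected, it is the discontinuity set of exactly two colourings. □

If vertices are allowed anywhere in the plane, the families of chains have exponential generating function $\exp\{u+2u^2/(1-u)+\sum_{n\ge3}u^n/(2n)\}$. This agrees with the function in Lemma 6 of Clifford (1990).

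A *flight* moves at unit speed and turns at the times of a Poisson process of rate $b$, through independent angles with density $\frac14|\sin\theta|$ on $(-\pi,\pi)$. After a turn, the two directions along the new line are equally likely. The successive turning points therefore form a martingale.

**Lemma 2.** *Let $\beta=b$. Then $|\kappa_T|\le\lambda d_T$, and for $F\ge0$*
$$\int F\,d\kappa_T=\lambda\int_TE_x\big[F(\Gamma)/L(\Gamma)\big]\,dx.\tag{2.2}$$
*Here $\Gamma$ consists of two flights which leave $x$ in opposite directions along a uniformly oriented line, move independently, and stop at $\partial T$.*

**Proof:** The directed lines which cross a given line within $ds$, at an angle within $d\theta$, have measure $(\lambda/\pi)|\sin\theta|\,ds\,d\theta=b\,ds\cdot\frac14|\sin\theta|\,d\theta$. Thus $e^{-bL}\Lambda^n$ is the probability element for a flight to turn on to precisely $n$ given lines while travelling a distance $L$.

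The directed lines entering $T$ have measure $2\lambda d_T$, and flights started along them produce each open chain twice. This gives the bound. For (2.2), mark a point $x$ of the chain according to length. The marked line and point have measure $(\lambda/\pi)\,d\phi\,dx$, and the parts on either side of $x$ carry the weights of two flights. □

### 2.3. Proofs of Theorems 1 and 2

**Proof of Theorem 1:** Sets of $n$ Poisson lines have measure $e^{-\lambda d_T}\Lambda^n/n!$. By Lemma 1 we must partition the lines into groups and form a chain from each group. Up to reversal, a group of $j$ lines has $(j-1)!/2$ cyclic orders if $j\ge3$, and $j!/2$ linear orders if $j\ge2$. The weight $e^{-\beta L}$ is a product over chains. So the edge sets with $r$ chains have measure $e^{-\lambda d_T}(\nu_T+\kappa_T)^r/r!$, and each has two colourings. Summing over $r$ gives (2.1) and the Poisson law. A black boundary excludes the open chains and fixes the colouring. □

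**Proof of Theorem 2:** The operator $\mathsf K$ is symmetric and Hilbert–Schmidt. For $\beta=0$,
$$|\nu_T|=\sum_{n\ge3}\frac{\lambda^n\operatorname{tr}\mathsf K^n}{2n},\qquad|\kappa_T|=\lambda d_T+2\sum_{n\ge2}\lambda^n\langle1,\mathsf K^{n-1}1\rangle .$$
If $\lambda\rho_T<1$, both series converge and (2.1) gives the formula. Otherwise the first diverges, because its terms are non-negative and those with $n$ even are at least $1/(2n)$. The bounds on $\rho_T$ follow from $\langle1,\mathsf K1\rangle=2|T|/\pi$, $\langle1,1\rangle=d_T$ and $\mathsf K1\le2\operatorname{diam}(T)/\pi$.

Now allow three colours. If $n$ chords have $X$ crossings, they divide $T$ into more than $X$ cells, which fall into two classes as on a chessboard. Give the smaller class the third colour, and colour the larger class arbitrarily with the other two. This shows that $|\Omega_T^\ell|\ge2^{X/2}$. By Jensen's inequality the mean of this for $n$ independent lines is at least $2^{cn(n-1)}$, with $c>0$. Its Poisson average is infinite. □

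## 3. Polygons with Many Sides

By a change of scale, for $\beta>0$,
$$\nu_n=(b/\beta)^n\times\big(\text{the image under }z\mapsto z/\beta\text{ of the measure }\nu_n\text{ for }b=\beta=1\big).\tag{3.1}$$
We therefore take $b=\beta=1$ in this section. The letters $c,C$ denote positive constants, and the exponent $p\ge2$ is arbitrary but fixed.

### 3.1. A Gaussian Representation

Describe a polygon by its first vertex $x$ and its steps $s_je_j$, where $e_j$ is a unit vector along the $j$th line and $s_j\in\mathbb R$. For fixed angles,
$$dy_n\,dy_1=|\sin(\phi_1-\phi_n)|\,dx,\qquad dy_{j+1}=|\sin(\phi_{j+1}-\phi_j)|\,ds_j\quad(1\le j\le n-2).$$
Integrating the Dirac function $\delta_0(\sum s_je_j)$ over $s_{n-1},s_n$ gives $1/|\sin(\phi_n-\phi_{n-1})|$. Hence, with $q(\theta)=\frac12|\sin\theta|$ and cyclic indices,
$$\nu_n=\frac{dx}{2n}\,\delta_0\Big(\sum s_je_j\Big)\prod_{j=1}^nq(\phi_{j+1}-\phi_j)\,d\phi_j\;\tfrac12e^{-|s_j|}ds_j .$$

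The density $\frac12e^{-|s|}$ is that of a centred normal variable with variance $2W$, where $W$ is a standard exponential variable. Let $P_0$ be the law under which $\phi_1$ is uniform, the increments $\phi_{j+1}-\phi_j$ for $j<n$ have density $q$ modulo $\pi$, the $W_j$ are standard exponential, and all these are independent. For an interval $I$ of indices put
$$V_I=\sum_{j\in I}2W_je_je_j^{\mathsf T},\qquad V=V_{[1,n]}.$$
Then $\nu_n$ is obtained by giving $x$ Lebesgue measure, and giving $(\phi,W)$ the measure
$$\frac{q(\phi_1-\phi_n)}{4n\sqrt{\det V}}\,dP_0 .\tag{3.2}$$
Given $(\phi,W)$, the steps are independent centred Gaussian vectors with covariances $2W_je_je_j^{\mathsf T}$, conditioned to have sum zero.

Write $\nu_n=c_n\,dx\,Q_n$, where $c_n$ is the mass of (3.2) and $Q_n$ is the law of a polygon $X$ with vertices $X_0=0,X_1,\dots,X_n=0$. For each fixed $n$, both $c_n$ and all moments of $L(X)$ are finite. Indeed, polygons with $|x|\le1$ and $L\le r$ have $\Lambda^n$-measure $O((1+r)^n)$.

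**Lemma 3.** *We have*
$$c_n=\frac{1+O(n^{-1/4})}{4\pi n^2},\qquad\sum_{j=1}^nQ_n(|X_j|\le2)\le C\log n .$$
*For $n\ge4$, the density of $(\phi,W)$ under $Q_n$ with respect to $P_0$ has bounded second moment.*

**Proof:** The entries of $2e_je_j^{\mathsf T}-\mathrm{Id}$ are $\pm\cos2\phi_j$ and $\pm\sin2\phi_j$. Since
$$\int_0^\pi q(\theta)e^{2im\theta}d\theta=(1-4m^2)^{-1},$$
the variables $e^{2i\phi_{j+1}}+\frac13e^{2i\phi_j}$ are bounded martingale differences under $P_0$. Burkholder's inequality, applied to these and to $(W_j-1)e_je_j^{\mathsf T}$, gives
$$E_0\big\|V_I-|I|\,\mathrm{Id}\big\|^p\le C|I|^{p/2}.\tag{3.3}$$

If $|I|\ge4$, two disjoint pairs of consecutive indices give $\det V_I\ge\sqrt{DD'}$, where $D,D'$ are independent copies of $4W_1W_2\sin^2(\phi_2-\phi_1)$. As $E_0D^{-3/4}<\infty$, the mean of $(\det V_I)^{-3/2}$ is bounded. Using (3.3), and Hölder's inequality on the event $\|V_I-|I|\,\mathrm{Id}\|>|I|/2$, we obtain
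$$E_0(\det V_I)^{-1}\le C|I|^{-2}.\tag{3.4}$$

Outside an event of probability $O(n^{-p})$ we have $\sqrt{\det V}=n(1+O(n^{-1/4}))$. Also
$$E_0\,q(\phi_1-\phi_n)=\pi^{-1}\sum_{m\in\mathbb Z}(1-4m^2)^{-n}=\pi^{-1}+O(3^{-n}).$$
With (3.4), this proves the first and last assertions.

For $4\le j\le n-4$, the density of $X_j$ is at most
$$\frac{C}{nc_n}E_0\big(\det V_{[1,j]}\det V_{[j+1,n]}\big)^{-1/2}\le\frac{Cn}{j(n-j)},$$
by (3.4) and the Cauchy–Schwarz inequality. Summing over $j$ completes the proof. □

### 3.2. Coupling with a Brownian Bridge

Let $n$ be large, and put $\delta=n^{-1/4}$ and $\eta=n^{-1/9}$. Divide the steps into consecutive *blocks*, with sizes $m_i$ between $n^{2/3}$ and $2n^{2/3}$, the $i$th ending at step $nt_i$. Let $\tilde X$ be the polygon $X/\sqrt{(1-\delta)n}$, parametrised to reach its $j$th vertex at time $j/n$.

**Lemma 4.** *The polygon can be constructed from a standard planar Brownian bridge $B$ on $[0,1]$ and an independent random element $\mathcal N$, together with events $G_i$, so that:*

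*(i) each $G_i$ fails with probability $O(n^{-p})$;*

*(ii) on $G_i$, both $\tilde X$ and $B$ stay within $\eta$ of $B(t_i)$ during $[t_{i-1},t_i]$;*

*(iii) the event $G_i$, and on it the path $\tilde X-B(t_i)$ during $[t_{i-1},t_i]$, are determined by $\mathcal N$ and the increments of $B$ in that interval.*

*Moreover $E(\operatorname{diam}X)^p\le Cn^{p/2}$ for all $n$.*

**Proof:** First draw $(\phi,W)$. Call it good if the covariance $V_i$ of every block lies between $(1-\delta)m_i\mathrm{Id}$ and $(1+\delta)m_i\mathrm{Id}$. By (3.3) and Lemma 3 this fails with probability $O(n^{-p})$. In that case draw $X$ independently of $B$, and let every $G_i$ fail.

In the good case, the block increments $D_i$ have density proportional to $\exp(-\frac12\sum D_i^{\mathsf T}V_i^{-1}D_i)$ on the subspace $\sum D_i=0$. Their joint covariance thus lies between $1-\delta$ and $1+\delta$ times that of the increments of $\sqrt nB$. We may therefore put
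$$\tilde X(t_i)=B(t_i)+Y_i,$$
where, given $(\phi,W)$, the $Y_i$ are centred, jointly Gaussian, independent of $B$, and have variances $O(\delta)$.

For a vertex $j$ in block $i$, Gaussian regression gives
$$X_j=X_{nt_{i-1}}+V_{(nt_{i-1},\,j]}V_i^{-1}D_i+Y'_j .$$
The matrix here has norm at most $2$. The $Y'_j$ are centred Gaussian, independent of the $D_i$, with variances $O(n^{2/3})$.

Let $\mathcal N$ consist of all the variables drawn independently of $B$. Let $G_i$ be the event that $(\phi,W)$ is good and the inclusion in (ii) holds. Then (iii) is clear. On the scale of $\tilde X$, the errors and the oscillation of $B$ in a block have Gaussian tails with scale $O(n^{-1/8})$, which gives (i).

On $\bigcap G_i$ we have $\operatorname{diam}\tilde X\le\operatorname{diam}B+2\eta$. Given $(\phi,W)$, each $s_j$ is centred Gaussian with variance at most $2W_j$, so the moments of $L(X)$ grow at most polynomially in $n$. The complement of $\bigcap G_i$ therefore contributes negligibly to the moments of the diameter. □

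### 3.3. The Parity of the Winding Number

Let $a_n$ be the $\nu_n$-measure of the polygons with odd winding number about the origin, and put $a_1=a_2=0$.

**Lemma 5.** $\displaystyle a_n=\frac1{32n}+O\Big(\frac1{n(\log n)^{11/10}}\Big)$.

What matters is that the error is summable. The coupling alone gives an error of order $1/(n\log n)$, since a Brownian path comes within $\eta$ of a point with probability of order $1/\log n$. The improvement comes from a cancellation.

**Proof:** For a closed curve $\Gamma$, let $\sigma_\Gamma(z)$ be $+1$ or $-1$ according as its winding number about $z$ is even or odd. For $j\ne0$, the points about which $B$ has winding number $j$ have mean area $1/(2\pi j^2)$ (Comtet, Desbois and Ouvry 1990; Garban and Trujillo Ferreras 2006). So $\{\sigma_B=-1\}$ has mean area $\pi/8$. By translation invariance, $a_n$ is $c_n(1-\delta)n$ times the mean area of $\{\sigma_{\tilde X}=-1\}$. By Lemma 3 it suffices to show that
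$$\int E[\sigma_{\tilde X}(z)-\sigma_B(z)]\,dz=O\big((\log n)^{-11/10}\big).\tag{3.5}$$

*Step 1: windows.* Group the blocks into $M=\lfloor(\log n)^{2/5}\rfloor$ consecutive time windows $J$, each of duration at most $2/M$. We may suppose that $M\ge8$. If $G_i$ holds for every block in $J$, let $\tau_J=\sigma_\Gamma$, where $\Gamma$ is formed from $\tilde X|_J$, the reversal of $B|_J$, and the two segments joining their corresponding ends. Otherwise let $\tau_J=1$.

The curve $\Gamma$ is a sum of closed curves, one for each block, each lying within $\eta$ of a point $B(t_i)$. Hence $\tau_J=1$ outside the $\eta$-neighbourhood $\mathcal S_J$ of $B(J)$.

On $\bigcap G_i$ we have $\sigma_{\tilde X}=\sigma_B\prod\tau_J$ almost everywhere. Both sides always equal $1$ outside the convex hull of the two curves. By Lemma 4, using this identity in (3.5) causes an error $O(n^{-1})$. Furthermore
$$\Big|\prod_J\tau_J-1-\sum_J(\tau_J-1)\Big|\le4\sum_{J<J'}1_{\mathcal S_J\cap\mathcal S_{J'}} .\tag{3.6}$$

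We use two standard facts. Firstly, the increments of $B$ are invariant in law under rotation of the time circle, and on an arc of length at most $3/4$ their density with respect to Wiener measure is at most $4$. Secondly, let $h_t(w)$ be the probability that Brownian motion from $0$ comes within $\eta$ of $w$ by time $t$. The Laplace transform of the hitting time gives
$$h_t(w)\le e\,K_0\big(|w|\sqrt{2/t}\big)\big/K_0\big(\eta\sqrt{2/t}\big),\tag{3.7}$$
where $K_0$ is the modified Bessel function.

*Step 2: pairs of windows.* Any two windows lie in an arc of length at most $3/4$. View the path forwards and backwards from a time which separates them in this arc. This gives
$$E|\mathcal S_J\cap\mathcal S_{J'}|\le4\int h_1(w)^2dw\le C(\log n)^{-2}.$$
The right side of (3.6) therefore contributes at most $CM^2(\log n)^{-2}=O((\log n)^{-6/5})$.

*Step 3: single windows.* Let $J$ end at time $t$. Write $z=B(t)+w$, and put $B'(u)=B(t+u)-B(t)$, with time taken modulo $1$. Then $B'$ is a standard bridge independent of $\mathcal N$. By Lemma 4(iii), $\tau_J(z)$ depends only on $w$, $\mathcal N$ and the restriction of $B'$ to $[1-2/M,1]$.

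Fix $w\neq 0$, and suppose that $B'$ hits the half-line $\{aw:a\ge1\}$ before time $1/2$. Reflect the path, up to the first hit, in the line through $0$ and $w$. This involution preserves the law of $B'$ and leaves the later path unchanged, so it preserves $\tau_J(z)$. It changes the angle swept about $w$ before the hit from $\pm\pi$ to $\mp\pi$, so it reverses $\sigma_B(z)$. Such paths therefore contribute zero to $E[\sigma_B(z)(\tau_J(z)-1)]$.

Brownian motion avoids the half-line until time $1/2$ with probability at most $C|w|^{1/2}$ (Spitzer 1958). Comparing with Wiener measure on the arc $[-2/M,1/2]$ and using (3.7),
$$\Big|\int E[\sigma_B(\tau_J-1)]\,dz\Big|\le C\int|w|^{1/2}h_{2/M}(w)\,dw\le\frac{CM^{-5/4}}{\log n}.$$
The sum over the $M$ windows is $O((\log n)^{-11/10})$. This proves (3.5). □

By Lemma 5 we may define a positive finite constant
$$A=\exp\Big\{-\sum_{n\ge1}\Big(2a_n-\frac1{16n}\Big)\Big\}.\tag{3.8}$$
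Lemmas 2 and 3 also show that $Z_T<\infty$ for every $T$ when $\beta\ge b$.

## 4. Fields on the Whole Plane

### 4.1. Conditional Distributions

For a disc $S$, let $\xi$ record the colours on $\partial S$ and the lines of the edges which meet $\partial S$. The measure $\gamma_S(\cdot\mid\xi)$ is defined like $\gamma_S$, but counts the colourings which agree with $\xi$ and whose lines are those of $\xi$ together with the Poisson lines. For $\bar S\subset T$, the conditional law on $S$ under $P_T$ or $P_T^+$, given the colouring outside $S$, is proportional to
$$e^{-\beta L}\gamma_S(\cdot\mid\xi)\tag{4.1}$$
(Arak and Surgailis 1989; Clifford 1990, Section 3.4). A *plane field* is a random colouring of $\mathbb R^2$ which is polygonal on every disc and has these conditional laws.

**Theorem 3.** *(i) If $\beta\le b$, there is no plane field.*

*(ii) If $\beta>b$, then as $T\uparrow\mathbb R^2$ the fields $P_T^+$ converge, in total variation on bounded sets, to a plane field $P^+$ which is invariant under Euclidean motions. Its magnetisation is*
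$$m(\beta)=E^+\chi(0)=\exp\Big\{-2\sum_na_n(b/\beta)^n\Big\}>0,$$
*and $m(\beta)\sim A\,(1-b/\beta)^{1/16}$ as $\beta\downarrow b$.*

*(iii) If $\beta>b$, every translation invariant plane field whose edges are all bounded, and whose mean edge length per unit area is finite, is a mixture of $P^+$ and its colour reversal.*

### 4.2. Proof of Theorem 3

Polygons made from Poisson lines alone can be added to a colouring of $S$, or removed from it, without affecting $\xi$. As in Theorem 1, under (4.1) they form a Poisson process with intensity $\nu_S$, independent of the other edges.

(i) Choose units so that $b=1$. Let $N$ be the number of vertices of a polygon in the unit disc. For $\beta=1$, Lemma 3 and cyclic symmetry give
$$\int N\,d\nu_n=\pi nc_n\ge\frac cn,\qquad\int N^2d\nu_n\le\pi nc_n\sum_jQ_n(|X_j|\le2)\le\frac{C\log n}n .$$
Hence $\nu_n(N>0)\ge c/(n\log n)$, and $\nu(N>0)=\infty$. Decreasing $\beta$ only increases $\nu$. Letting $S\uparrow\mathbb R^2$, we see that a plane field would have infinitely many edges meeting the unit disc. This is a contradiction.

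(ii) Take a Poisson process of polygons with intensity $\nu$. By (3.1) and Lemmas 3 and 4, only finitely many have a convex hull meeting a given bounded set. We can therefore define
$$\chi^+(z)=\prod_\Gamma\sigma_\Gamma(z),$$
and its law $P^+$ is Euclidean invariant. By Theorem 1, keeping only the polygons in $T$ gives $P_T^+$. On any bounded set the two colourings agree once $T$ is large enough. This proves the convergence. Since (4.1) depends only on $\xi$, the conditional laws pass to the limit.

A Poisson variable $N$ with mean $a$ satisfies $E(-1)^N=e^{-2a}$. With (3.1) this gives the formula for $m(\beta)$. Its asymptotic form follows from (3.8), the series there being absolutely convergent.

(iii) Any three edges lie inside some disc, so by (4.1) their lines are in general position. The edges thus form polygons and infinite chains. We show that there are no infinite chains.

Let $S$ have a large radius $R$, and let $l$ be the mean edge length per unit area. By stationarity, the mean number of points at which edges meet $\partial S$ at an angle less than $\alpha\le\pi/2$ is $4lR(1-\cos\alpha)$. So, with probability tending to one, there are at most $R\log R$ entry points, and at each of them the line of the edge continues inside $S$ for at least unit length. Fix such a $\xi$.

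Edges which cross $S$ completely are determined by $\xi$, and we set them aside. The other entry points $x_i$ are joined in pairs by open chains. Let $H_{ij}(\lambda)$ be the total measure $\sum_{n\ge0}\int e^{-\beta L}d\Lambda^n$ of chains in $S$ which enter along the given line at $x_i$, use $n$ new lines, and leave along the given line at $x_j$. Let $H(\lambda)$ be the sum over all pairings of $\prod H_{ij}(\lambda)$. If $U$ is the number of new lines in all the open chains, then
$$E\big[(\beta/b)^U\mid\xi\big]=H(\lambda')/H(\lambda),\qquad\lambda'=\lambda\beta/b .\tag{4.2}$$

At intensity $\lambda'$, the weights are those of a flight with turning rate $\beta$, as in Lemma 2. The $n$th term of $H_{ij}(\lambda')$ is at most the probability that the flight entering at $x_i$ makes at least $n$ turns before it leaves $S$. The turning points form a martingale with mean square step $2/\beta^2$, and the overshoot at $\partial S$ is exponential. Optional stopping gives $H_{ij}(\lambda')\le CR^2$. Counting the pairings, we find $H(\lambda')\le\exp(CR\log^2R)$.

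For a lower bound on $H_{ij}(\lambda)$, choose unit discs in $S$ within distance $10$ of $x_i$ and $x_j$, the second at distance at least $1$ from the line at $x_j$. Then choose three new lines as follows.

(a) The first meets the initial unit segment at $x_i$ and cuts the first disc in a chord of length at least $1$. Such lines have measure at least $c$.

(b) The second meets that chord and cuts the second disc in a chord of length at least $1$. Such lines have measure at least $cR^{-2}$.

(c) The third meets this last chord and the initial unit segment at $x_j$. Such lines have measure at least $c$.

The resulting chain has length at most $|x_i-x_j|+C$. So $H_{ij}(\lambda)\ge cR^{-2}e^{-\beta|x_i-x_j|}$. Pairing neighbours around the circle gives $H(\lambda)\ge\exp(-CR\log^2R)$.

It follows from (4.2) that $U\le R^{3/2}$ with probability tending to one. The vertices of infinite chains form a stationary point process, and at most $U+R\log R$ of them lie in $S$. By the ergodic theorem this process is empty.

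All edges therefore belong to polygons, and these form a Poisson process with intensity $\nu$. Hence $\chi$ is $\chi^+$ multiplied by a random sign. The conditional mean of the sign, given the polygons, is translation invariant. It is constant because the Poisson process is ergodic. □

## 5. The Critical Field

### 5.1. Brownian Loops and Excursions

The Brownian loop measure $\mu$ is the image of $dx\,dt/(2\pi t^2)$ and the law of $B$ under $(x,t,B)\mapsto x+\sqrt tB$. We call $t$ the duration. The excursion measure $\mu_T^{\rm exc}$ is carried by Brownian paths in $T$ between boundary points. It is normalised so that, in the half-plane, the endpoints have density $1/(\pi(x-x')^2)$. Both $\mu$, restricted to the loops in a domain, and $\mu_T^{\rm exc}$ are conformally invariant (Lawler and Werner 2004).

Fix distinct points $z_1,\dots,z_k\in T$. Call a closed curve *odd* if its winding numbers about them have an odd sum. For even $k$, call a path between boundary points odd if it becomes an odd curve when closed along $\partial T$. The choice of boundary arc does not matter. Put
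$$\psi_T(z_1,\dots,z_k)=\lim_{\varepsilon\to0}\varepsilon^{-k/16}\exp\big(-\mu\{\text{odd loops in }T\text{ with }t>\varepsilon\}\big).\tag{5.1}$$
We shall see that the limit exists and is positive and finite. Let $A_*=Ae^{-\gamma/16}$, where $\gamma$ is Euler's constant.

**Theorem 4.** *Let $T$ be bounded, open and convex, let $\beta=b$, and let $\lambda\to\infty$.*

*(i) With black boundary,*
$$b^{k/8}E_T^+\prod_{j=1}^k\chi(z_j)\longrightarrow A_*^k\,\psi_T(z_1,\dots,z_k).$$

*(ii) With free boundary, the correlations vanish for odd $k$, and for even $k$*
$$b^{k/8}E_T\prod_{j=1}^k\chi(z_j)\longrightarrow A_*^k\,\psi_T(z_1,\dots,z_k)\exp\Big(-\frac\pi4\,\mu_T^{\rm exc}(\text{odd})\Big).$$

*(iii) If $f$ maps $T$ conformally on to another such domain, each limit at the points $f(z_j)$ equals $\prod|f'(z_j)|^{-1/8}$ times the corresponding limit at the points $z_j$.*

*(iv) With either boundary condition, the variables $\Phi(g)=b^{1/8}\int_Tg\chi\,dz$, for bounded measurable $g$, converge jointly in law, and $Ee^{\Phi(g)}$ converges to a finite limit. The moments of the limiting variables are the integrals of the functions in (i) and (ii).*

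The same estimates describe the plane field near its critical point, and show that its natural length scale diverges with exponent $1/2$.

**Theorem 5.** *Fix $\lambda$ and distinct points $z_1,\dots,z_k\in\mathbb R^2$. Let $\beta\downarrow b$, and put $r=(\beta(\beta-b))^{-1/2}$. Then*
$$m(\beta)^{-k}E^+\prod_{j=1}^k\chi(rz_j)\longrightarrow\exp\int\big(N-1_{\{N\text{ odd}\}}\big)e^{-t}\,d\mu<\infty,$$
*where $N$ is the number of the points $z_j$ about which the loop has odd winding number.*

### 5.2. Proofs of Theorems 4 and 5

**Proof of Theorem 4:** Let $d>0$ be smaller than the distances between the $z_j$ and their distances from $\partial T$.

(i) By Theorem 1 the expectation is $\exp(-2\nu_T(\text{odd}))$. Let $O$ be the set of odd closed curves in $T$. A curve of diameter less than $d$ which winds about some $z_j$ lies in $T$ and winds about none of the other points. So by (3.1) and Lemmas 3 and 4,
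$$|\nu_n(O)-ka_n|\le Cc_nE\big[(\operatorname{diam}X)^2;\ \operatorname{diam}X\ge bd\big]\le C(bd)^{-2}.\tag{5.2}$$
Summing, and using (3.8), we have for fixed $\varepsilon>0$
$$2\sum_{n\le\varepsilon b^2}\nu_n(O)=\frac k{16}\log(\varepsilon b^2)-k\log A_*+O(\varepsilon)+o(1).\tag{5.3}$$
The same argument for $\mu$, with the mean odd area $\pi t/8$, gives
$$\mu(O;\ \varepsilon'<t\le\varepsilon)=\frac k{16}\log(\varepsilon/\varepsilon')+O(\varepsilon).$$
This proves that the limit (5.1) exists and is positive and finite.

For larger polygons,
$$\nu_n(O)=b^2c_n\int_TQ_n(x+X/b\in O)\,dx .$$
If $n/b^2\to t$, then $X/b$ converges in law to $\sqrt tB$ by Lemma 4. For almost every $x$, the loop $x+\sqrt tB$ avoids the $z_j$, and either lies in $T$ or leaves $\bar T$. The indicator of $O$ is continuous at such loops. Also $2b^2c_n\sim b^{-2}/(2\pi t^2)$. Dominated convergence gives
$$2\sum_{n>\varepsilon b^2}\nu_n(O)\longrightarrow\mu(O;\ t>\varepsilon).\tag{5.4}$$
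Add (5.3) and (5.4), and let $\varepsilon\to0$.

(ii) The case of odd $k$ follows from colour symmetry. For even $k$, Theorem 1 gives the extra factor $\exp(-2\kappa_T(\text{odd}))$. Put $\zeta=L(\Gamma)/b$. Since $\lambda/b=\pi/4$, formula (2.2) becomes
$$\kappa_T(\text{odd})=\frac\pi4\int_TE_x\big[\zeta^{-1};\ \Gamma\text{ odd}\big]\,dx.\tag{5.5}$$

The steps of a flight with uniform initial direction are stationary ergodic martingale differences with covariance $b^{-2}\mathrm{Id}$, and about $b^2t$ of them occur in length $bt$. By the martingale invariance principle, the position at length $bt$ converges, as a process in $t$, to standard Brownian motion. By isotropy this holds for each initial direction. The two flights forming $\Gamma$ thus converge to independent Brownian motions. Since $T$ is convex, their exit times and the parity of $\Gamma$ converge with them.

We need uniform integrability. An odd chain meets $\partial T$ and one of the segments $[z_{2j-1},z_{2j}]$, so its diameter is at least $d$. Consider one flight up to length $bt$, with legs of lengths $u_i$. Given these lengths and the orientations of the lines, the legs have independent symmetric signs. The fourth moment of the maximal displacement is therefore at most $CE(\sum u_i^2)^2$. Now $\sum u_i^2$ is the integral over $[0,bt]$ of the length of the current leg, whose $L^2$ norm is at most $C/b$. Hence $E(\sum u_i^2)^2\le Ct^2$, and
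$$P_x(\Gamma\text{ odd},\ \zeta\le t)\le Ct^2/d^4,$$
uniformly in $x$ and $b$. We may therefore pass to the limit in (5.5), replacing the flights by Brownian motions and $\zeta$ by their total duration.

The limiting integral equals $\frac12\mu_T^{\rm exc}(\text{odd})$. To see this, mark a point of an excursion according to time. In the half-plane, the Green function from $x'+i\varepsilon$ is asymptotically $2\varepsilon$ times the Poisson kernel at $x'$. So the mark has measure $2\,dx$, and the two parts, run from the mark, are independent Brownian motions stopped at the boundary. This description transfers to $T$, because a conformal map multiplies both time and area by $|f'|^2$. Thus $2\kappa_T(\text{odd})\to\frac\pi4\mu_T^{\rm exc}(\text{odd})$.

(iii) The excursion factor is conformally invariant, so we need only consider $\psi_T$. Definition (5.1) makes sense for any bounded domain. Let $\Delta_j\subset T$ be disjoint discs of radius $s$ centred at the $z_j$. Then
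$$\sum_j\log\psi_{\Delta_j}(z_j)-\log\psi_T(z_1,\dots,z_k)=\mu\{\text{odd loops in }T\text{ contained in no }\Delta_j\},$$
and the right side is conformally invariant. By scaling, $\psi_{\Delta_j}(z_j)$ is a constant multiple of $s^{-1/8}$. The function $\psi$ decreases as the domain grows, and $f(\Delta_j)$ lies between two discs centred at $f(z_j)$ with radii $|f'(z_j)|s(1+o(1))$. Letting $s\to0$ gives the result.

(iv) Let $d_j$ be the minimum of $\operatorname{dist}(z_j,\partial T)$ and the numbers $\frac12|z_i-z_j|$, $i\ne j$. The magnetisation at the centre of a disc of radius $d_j$ with black boundary depends only on $bd_j$ and is at most $1$. By (i) it is at most $C(bd_j)^{-1/8}$. The discs of radii $d_j$ about the $z_j$ are disjoint. Counting only the odd polygons inside them, we obtain for either boundary condition
$$0\le b^{k/8}E\prod\chi(z_j)\le C^k\prod d_j^{-1/8}.\tag{5.6}$$

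Now use
$$d_j^{-1/2}\le\operatorname{dist}(z_j,\partial T)^{-1/2}+\sqrt2\sum_{i\ne j}|z_i-z_j|^{-1/2}$$
and expand the product over $j$ into $k^k$ terms. In each term, every index points to another index or to the boundary. We integrate out indices to which nothing points, and break any cycle by applying the Cauchy–Schwarz inequality in one of its variables. Each term then has integral at most $C^k$ over $T^k$. By Hölder's inequality,
$$\int_{T^k}\prod d_j^{-1/8}\,dz_1\cdots dz_k\le C^kk^{k/4}.$$

So the moments of $\Phi(g)$ converge, by dominated convergence, and the $k$th is bounded by $(C\|g\|_\infty)^kk^{k/4}$. Its moment generating function therefore converges everywhere. Since $\Phi$ is linear in $g$, the convergence in law is joint. □

**Proof of Theorem 5:** After lengths are divided by $r$, the logarithm of the left side is $2\int(N-1_{\{N\text{ odd}\}})\,d\nu$. Put $b'=\beta r$, so that $b/\beta=1-b'^{-2}$. By (3.1), the rescaled $\nu_n$ is $(1-b'^{-2})^n$ times the critical measure with parameter $b'$. This factor tends to $e^{-t}$ when $n/b'^2\to t$.

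The integrand vanishes on curves whose diameter is less than every $|z_i-z_j|$. As in (5.2), the terms with $n\le\varepsilon b'^2$ contribute $O(\varepsilon)$. The terms with $n>b'^2/\varepsilon$ contribute at most $2k\sum_{n>b'^2/\varepsilon}a_n(b/\beta)^n=O(\varepsilon)$. The same two bounds hold for $\mu$. The remaining terms converge as in (5.4), the integration over $x$ being controlled by the diameter bound in Lemma 4. Let $\varepsilon\to0$. □

Theorem 4(iv) also covers weak area terms, the additive functions which arise in image analysis. If the critical density is multiplied by $\exp(b^{1/8}\int_Th\chi\,dz)$, with $h$ bounded and measurable, the mean of $e^{\Phi(g)}$ becomes $Ee^{\Phi(g+h)}/Ee^{\Phi(h)}$. These Markov fields therefore have scaling limits as well.
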